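\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\HH}{\mathcal H}
\newcommand{\CC}{\mathcal C}
\title{Three Prices Generically Suffice:\\ Social Learning from the Hidden Sales of a Paid Record}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper asks whether a record of earlier decisions can reveal the truth when access is sold and only customers' decisions are recorded. We assume that entries are dated and that past sales are hidden until payment. The decision to buy can then carry the information that buyers' actions lose. Consider any finite decision problem in which private beliefs have connected support, give no mass to hyperplanes, and matter for the choice. For generic signal distributions, bounded or not, rotating among three fees makes the record learn the state at an exponential rate. Each fee need only attract some individuals at the outset and exclude some even from a perfect record. Two fees do not give this guarantee for all initial records. Generically, from any valuable initial record, some schedule of positive fees also makes the decisions of the whole population asymptotically optimal. A constant fee fails on an open set of environments, because demand adjusts until it is uninformative. In the fully symmetric two-state model with bounded initial evidence, no schedule of positive fees gives complete learning, however quickly the fees vanish.
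\end{abstract}

\section{Introduction}

People who can see earlier decisions have good reason to follow them. Once they do, their own decisions teach little to those who come later. With free access to the history and private signals of bounded strength, a population can settle on the wrong action forever.

Charging for the history seems to make matters worse. \citet{kl2026} study a service that sells its record and adds only its customers' decisions to it. A fee drives away the confident individuals who could correct an error. In their symmetric two-state model, fees bounded away from zero prevent complete learning even when private signals are unbounded. They restore learning by making each customer commit to a preliminary choice, which is sometimes implemented.

There is, however, one choice that every individual already makes before seeing the record: whether to buy it. Suppose that a project is widely expected to succeed. Someone whose research is favorable sees little need for advice. Someone whose research is mildly unfavorable becomes undecided and pays. Brisk sales are then bad news about the project. If entries are dated, each customer can read this news, even when all earlier customers have merely copied one another.

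The difficulty is that demand responds to the quality of the record. As the record improves it attracts new customers, and their purchases may offset the information in the purchases of the old ones. Under a constant fee, demand can converge to a point at which it is the same in both states. We show that this happens on an open set of environments (Theorem~\ref{thm:trap}). Perturbing the symmetric model is therefore not enough to guarantee learning.

Our main result is that three fees are enough (Theorem~\ref{thm:main}). We allow any finite sets of states and actions and any payoffs. Private beliefs must have connected support, give no mass to hyperplanes, and affect the preferred action. Arriving individuals know the date but not past sales. Call a fee selective if some individuals would pay it for the initial record and some would strictly refuse it even for the truth. For generic signal distributions, rotating among three selective fees reveals the state at an exponential rate, whatever the initial record. Under the same assumptions on signals, and from any initial record of positive value, a suitable schedule makes almost everyone eventually buy and act optimally. Thus a paywall can deliver asymptotically correct decisions in problems where free access cannot. It requires no reports, no enforced actions and no observation of what nonbuyers do.

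The number three does not depend on the number of states. Buyers eventually use the record as a single recommendation, so their demand depends only on that recommendation's expected payoff in each state. For a group of $j$ states to remain confounded, $j$ such payoffs must solve $3(j-1)$ equations. We show that they generically cannot. With two fees and two states the counts match, and solutions can exist robustly (Proposition~\ref{prop:sharp}).

A sufficiently patient provider generically brings about learning in its own interest. This holds when it chooses from a finite list containing three selective fees, provided that it would exclude some customers from a perfect record (Theorem~\ref{thm:provider}). We also identify two limits in the two-state model. Under full symmetry and bounded initial evidence, the record's confidence has a ceiling that is the same for every schedule of positive fees (Theorem~\ref{thm:cap}). And if sales are public and fees are bounded away from zero, the record can learn only as demand disappears (Proposition~\ref{prop:public}).

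\subsection{Relation to the literature}

The recording rule, and the observation that a fee selects customers who copy, are due to \citet{kl2026}. In their model symmetry makes entry uninformative, and individuals know the size of the record. We drop symmetry and let individuals know the date instead. Theorem~\ref{thm:cap} holds under either convention. For bounded initial evidence, it removes the price floor from their nonlearning theorem.

Herding under free access goes back to \citet{banerjee1992} and \citet{bhw1992}. With two states, complete learning requires unbounded private beliefs \citep{smith2000}, and even then public log odds grow sublinearly \citep{hmt2018}. With more states, learning depends jointly on preferences and signals \citep{kllr2024,chen2026}. Theorem~\ref{thm:main} requires neither strong signals nor an ordering of preferences. \citet{bhj2026} study a planner who controls disclosure and subsidizes actions. Our provider shows every buyer the whole record and charges a fee that does not depend on the action.

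The closest positive result is that of \citet{song2015,song2016}. In a symmetric binary model, he shows that costly observation can outperform free observation. Those who decline to observe supply independent actions, which others can see. Here those actions are never seen. In \citet{herrera2013}, the absence of a recorded investment is informative. Their investors see the history before acting, however, and bounded beliefs still prevent learning. \citet{ks2026} study a seller who already knows the state and whose information leaks through public actions. Our provider has only what its market supplies.

Uninformative demand recalls the confounding price of \citet{mclennan1984} and the confounded learning of \citet{smith2000}. \citet{hkz2012} show that a seller facing one of two given demand curves can learn by avoiding the price at which they cross. In our problem the good on sale is the accumulated evidence, so the demand curves move as learning proceeds. Lemma~\ref{lem:recommendation}, a version of the improvement principle \citep{bf2004,adlo2011}, confines their limits to a finite-dimensional family. The genericity proof then combines the packing argument of \citet{dudley1978} with the dimension count of \citet{syc1991}.

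Section~\ref{sec:model} sets out the model, and Section~\ref{sec:learning} gives the learning results. Section~\ref{sec:binary} examines their limits with two states. Section~\ref{sec:conclusion} discusses what remains open, and the appendix contains the proofs.

\section{The environment and the demand for the record}\label{sec:model}

\subsection{Private information and the dated record}

The state $\theta$ lies in a finite set $\Theta$ and has a full-support prior $\mu$. Individuals $n=1,2,\dots$ each choose once from a finite set $A$. Action $a$ pays $u(a,\theta)\in[0,1]$, and $u_a\in\R^\Theta$ is its vector of payoffs. Someone with belief $p$ can obtain $U(p)=\max_a p\cdot u_a$ unaided.

Private signals are independent and identically distributed given the state. We identify a signal with the posterior $p$ that it induces. Let $\rho$ be the unconditional distribution of this private belief and $P$ its support. Then $\rho$ has mean $\mu$, and the distribution in state $\theta$ is
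\[
 \rho_\theta(dp)=\frac{p_\theta}{\mu_\theta}\,\rho(dp).
\]
We maintain three assumptions.
\begin{itemize}
\item[(A1)] The support $P$ is connected.
\item[(A2)] For every nonzero $z\in\R^\Theta$, $\rho(p\cdot z=0)=0$.
\item[(A3)] No action is optimal at every belief in $P$.
\end{itemize}
The first two hold for Gaussian signals with distinct means and a common variance. They also hold for any distribution of beliefs with a density and a connected support, however small. The third says that private information matters.

The initial record $\HH_1$ is an arbitrary signal, independent of the private signals given the state. The provider announces a deterministic \emph{schedule} of fees $c_n\in(0,1)$. Individual $n$ knows the date, the schedule and her private belief. She sees nothing of the record $\HH_n$ before paying, not even its length. If she pays, she reads it and takes an optimal action, which is appended with its date. Otherwise she acts alone and nothing is appended. Indifferent individuals do not buy, and ties between actions are broken in a fixed order. Behavior is thus determined recursively. By \emph{free access} we mean the standard model, in which everyone reads and is recorded.

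Let $e_n$ be the smallest probability of error in guessing $\theta$ from $\HH_n$. Learning is \emph{complete} if $e_n\to0$. Equivalently, the record's posterior converges to the truth almost surely. Learning is \emph{exponential} if $e_n\le Ce^{-\kappa n}$ for some $C,\kappa>0$.

\subsection{Entry and the value of access}

A decision rule $d$ assigns an action to each realization of $\HH_n$. Its \emph{payoff vector} has coordinates $\E_\theta[u(d(\HH_n),\theta)]$. Let $W_n(p)$ be the maximum of $p\cdot w$ over these vectors $w$. The value of access and the set of buyers are
\[
 V_n(p)=W_n(p)-U(p),\qquad S_n=\{p:V_n(p)>c_n\}.
\]
For $w\in[0,1]^\Theta$, put
\[
 v_w(p)=p\cdot w-U(p).
\]
This is the gain from obeying a recommendation with payoff vector $w$. The value of perfect information is $V^*=v_{w^*}$, where $w^*_\theta=\max_a u(a,\theta)$.

The functions $V_n$ are continuous. Because nothing is deleted from the record, they increase to a limit $V_\infty$. A reader can always act on the best guess of the state, so
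\begin{equation}\label{eq:gap}
 0\le V^*(p)-V_n(p)\le e_n\max_\theta\frac{p_\theta}{\mu_\theta}.
\end{equation}

The initial record is \emph{valuable} if $\max_PV_1>0$. A fee $c$ is \emph{selective} if
\[
 \min_PV^*<c<\max_PV_1 .
\]
If private beliefs come arbitrarily close to certainty about some state, the left side is zero. Every small fee is then selective for a valuable record. A fee \emph{recurs} if the dates on which it is charged have positive lower density.

\subsection{Why the record becomes a recommendation}

The distribution of the record can be very complicated. Its limiting demand nevertheless has a simple form. Let $d_n$ be an optimal rule for a reader with no private signal, and let $w_n$ be its payoff vector.

\begin{lemma}\label{lem:recommendation}
Under every schedule,
\begin{equation}\label{eq:improvement}
 \sum_n\int_{S_n}\big[W_n(p)-p\cdot w_n\big]\,\rho(dp)\le1 .
\end{equation}
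Moreover, $(w_n)$ has a limit point $w$ such that, for every $c\ge\liminf_nc_n$, the sets $\{V_\infty>c\}$ and $\{v_w>c\}$ differ by a $\rho$-null set.
\end{lemma}

The integrand is what a buyer gains by departing from the record's recommendation. Later readers can capture that gain by copying her. Since payoffs are bounded, the gains must die out.

Purchases behave differently. Each depends only on the date and on one private signal, so purchases remain independent given the state. We say that they \emph{separate} $\theta$ from $\theta'$ if, for some $\eta>0$, the dates with $|\rho_\theta(S_n)-\rho_{\theta'}(S_n)|\ge\eta$ have positive lower density.

\begin{lemma}\label{lem:sales}
If purchases separate $\theta$ from every other state, then $w_{n,\theta}\to w^*_\theta$. If they separate every pair of states, learning is exponential.
\end{lemma}

\section{Learning from purchases}\label{sec:learning}

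\subsection{Generic signal distributions}

We vary the frequencies of private beliefs while keeping the set of possible beliefs fixed. Let
\[
 \Gamma=\Big\{\gamma\in C(P):\int\gamma(p)\,p\,\rho(dp)=0\Big\},
\]
with the supremum norm. If $\gamma\in\Gamma$ and $\gamma>-1$, the \emph{reweighting} $(1+\gamma)\rho$ is a distribution of private beliefs with the same prior, support and null sets as $\rho$. It satisfies (A1)--(A3), and its beliefs are bounded whenever those of $\rho$ are.

Call a closed set $Z\subset\Gamma$ \emph{thin} if there is a finite-dimensional subspace whose every translate meets $Z$ in a Lebesgue-null set. A property holds for \emph{generic signals} if it holds for all reweightings outside a countable union of thin sets. Such a union is meagre, so the property holds on a dense set. It is also shy in the sense of \citet{hsy1992}, which is an infinite-dimensional analogue of having measure zero.

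\subsection{Three fees}

\begin{theorem}\label{thm:main}
Fix a finite decision problem, a distribution $\rho$ satisfying \textup{(A1)--(A3)}, and a countable dense set of fees $\CC\subset(0,1)$. For generic signals, the following statements hold for every valuable initial record.
\begin{enumerate}
\item[(i)] If three distinct selective fees in $\CC$ recur, learning is exponential, whatever is charged on other dates.
\item[(ii)] If every fee in $\CC$ recurs, learning is exponential.
\item[(iii)] There is a schedule of fees in $\CC$ under which, with probability tending to one, individual $n$ buys and takes an action that is optimal in the true state.
\end{enumerate}
\end{theorem}

The set $\CC$ can be chosen to contain any three given fees. Part (ii) covers initial records that are too weak for a selective fee to exist. One such schedule charges the $j$th fee in $\CC$ at the odd multiples of $2^{j-1}$. It uses no knowledge of the environment.

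To see why three fees suffice, group together the states whose limiting purchase probabilities agree at all three fees. By Lemma~\ref{lem:recommendation}, those probabilities are determined by one vector $w$. A state that is alone in its group is eventually recognized, so Lemma~\ref{lem:sales} fixes its coordinate at $w^*_\theta$. A group of $j\ge2$ states leaves $j$ coordinates free and imposes $3(j-1)>j$ equalities. Appendix~\ref{app:generic} shows that, for generic signals, no vector satisfies them all. The argument excludes every candidate $w$ at once. This is why the exceptional set depends on neither the initial record nor the schedule.

Parts (i) and (ii) concern the accuracy of the record. Nonbuyers continue to make mistakes. In part (iii), the fees slowly approach $\min_PV^*$, so that the excluded group vanishes while the record learns. The limiting fee is positive whenever all types value perfect information. With two states and bounded beliefs, a service that charges a positive price forever can therefore achieve what free access does not.

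\subsection{A provider who maximizes revenue}

Now let the provider choose a schedule from a finite list $F\subset(0,1)$ to maximize
\[
 (1-\delta)\sum_n\delta^{n-1}c_n\,\rho(S_n),\qquad 0<\delta<1 .
\]
As before, fees do not depend on the contents of the record. An optimal schedule exists, since the objective is continuous on the compact space $F^{\mathbb N}$. Let $R^*(c)=c\,\rho(V^*>c)$ be the revenue from selling perfect information.

\begin{theorem}\label{thm:provider}
Fix $F$. For generic signals, the following holds for every initial record. Suppose that $F$ contains three selective fees, and that $\rho(V^*>c)<1$ at every maximizer $c$ of $R^*$ on $F$. Then there is $\bar\delta<1$ such that, for $\delta>\bar\delta$, every optimal schedule gives exponential learning.
\end{theorem}

The condition on maximizers is automatic if private beliefs approach certainty about some state. Learning is complete at each fixed $\delta>\bar\delta$, although a discounting experimenter would ordinarily stop once further information was worth too little. Here experimentation is needed only at the start. When the record is good enough, the fee that earns the most also generates informative sales.

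\section{Two states and the limits of the result}\label{sec:binary}

Let $\Theta=A=\{-1,+1\}$ and $u(a,\theta)=\ind\{a=\theta\}$. The prior log odds are $h$. The private log-likelihood ratio $X$ has densities $f_+(x)=e^xf_-(x)$, continuous and positive on $(-\bar x,\bar x)$ and zero elsewhere, with $|h|<\bar x\le\infty$. We now write $p=\sigma(h+x)$ for the private probability of state $+1$, where $\sigma$ is the logistic function. The log odds of the record, including the prior, are $L_n$.

Signals are \emph{symmetric} if $f_+(x)=f_-(-x)$. By \emph{Gaussian} signals we mean $\theta$ plus standard normal noise. A \emph{founder with errors $(\alpha,\beta)$} is an initial record consisting of one recommendation, wrong with probability $\alpha$ in state $-1$ and $\beta$ in state $+1$.

\subsection{When two fees suffice}

Write a payoff vector as $w_-=1-\alpha$, $w_+=1-\beta$. If $\alpha+\beta+2c<1$, the types with $v_w>c$ form the interval $s<x<t$, where
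\begin{equation}\label{eq:cutoffs}
 e^{h+s}=\frac{\alpha+c}{1-\beta-c},\qquad e^{h+t}=\frac{1-\alpha-c}{\beta+c}.
\end{equation}
With symmetric signals and interior demand, purchases are uninformative exactly when $s+t=0$. This condition reads
\begin{equation}\label{eq:neutral}
 J(c):=\frac{(\alpha+c)(1-\alpha-c)}{(\beta+c)(1-\beta-c)}=e^{2h}.
\end{equation}
If $h\ne0$, at most one fee solves it. No genericity is then needed.

\begin{proposition}\label{prop:two}
Suppose that signals are symmetric and $h\ne0$. For every initial record, learning is exponential whenever two distinct selective fees recur.
\end{proposition}

For example, take the bounded signals of \citet{kl2026}, with $f_\pm(x)$ proportional to $e^{\pm x/2}$ on $[-1,1]$, and their founder of accuracy $3/4$. Change the prior to $0.6$. The selective fees lie between $1/(1+1.5e)\approx0.197$ and $0.25$. Alternating between $0.21$ and $0.23$ reveals the state at an exponential rate, while free access never reveals it.

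Without symmetry, the third fee in Theorem~\ref{thm:main} cannot be dropped.

\begin{proposition}\label{prop:sharp}
Let $h=0$ and fix two fees in $(0,1/2)$. There is a nonempty open set of reweightings of Gaussian signals with the following property. For some founder, both fees are selective, and $L_n=L_1$ at every date under every schedule that uses only these fees.
\end{proposition}

\subsection{How a constant fee stops learning}

The founder in Proposition~\ref{prop:sharp} is chosen to fit the signals. With a single fee, failure requires no such coincidence. Let
\[
 m_n=\rho_+(S_n)-\rho_-(S_n)
\]
be the difference in demand between the states.

\begin{theorem}\label{thm:trap}
Let signals be Gaussian, let the prior be $0.55$, let the founder have errors $(0.3,0.05)$, and let the fee be $0.1$ at every date. This fee is selective. We have $m_n>0$ for all $n$ and $m_n\to0$, and learning is not complete. These conclusions persist under all sufficiently small changes in the prior, the founder's errors, the constant fee and the reweighting of signals. At the stated values, $e_n\ge1/45$ for every $n$.
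\end{theorem}

The founder's negative recommendation is the more reliable one. The early record therefore appeals especially to optimists, and a purchase is good news. A perfect record would instead attract those whose signals run against the favorable prior, and a purchase would be bad news. Complete learning thus requires $m_n$ to change sign.

The proof shows that it cannot. Buyers' actions, taken alone, are worthless to the marginal customer. Only the information in purchases attracts new customers, and the resulting fall in $m_n$ is at most a fixed fraction of $m_n$. The obstruction resembles the belief that cannot be crossed in \citet{mclennan1984}. By Proposition~\ref{prop:two}, alternating between $0.10$ and $0.11$ removes it.

\subsection{Full symmetry and vanishing fees}

Call the environment \emph{fully symmetric} if $h=0$, signals are symmetric, and the distribution of $L_1$ in state $+1$ is that of $-L_1$ in state $-1$. Purchases are then uninformative at every fee. Theorem~2 of \citet{kl2026} bounds the record's log odds when fees have a positive floor, but the bound diverges as the floor falls. One might expect vanishing fees to restore learning.

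\begin{theorem}\label{thm:cap}
Suppose that the environment is fully symmetric and $|L_1|\le K$ almost surely. There is a finite $B$, depending only on $K$ and the signal distribution, such that under every schedule of positive fees
\[
 |L_n|\le B\ \text{ almost surely}\quad\text{and}\quad e_n\ge\sigma(-B)\qquad\text{for all }n.
\]
If $f_-$ is log-concave, one can take $B=K$. The same statements hold if individuals know the size of the record and fees depend on that size.
\end{theorem}

Someone whose signal is stronger than anything the record could contain will pay nothing for it. The record can therefore attract stronger signals only by first exceeding its previous maximum confidence. The proof finds a level that no buyer's action can cross. For Gaussian signals, the record never exceeds the greatest confidence it could have had at the outset. Yet free access gives complete learning for these signals, so the outcome is discontinuous at a zero price.

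\subsection{Public sales}

Finally, suppose that the dates of past purchases are public, while the initial record and buyers' actions remain hidden. Fees may depend on this public history. Let $h_n$ be the public log odds. We impose no symmetry.

\begin{proposition}\label{prop:public}
Suppose that sales are public, $L_1$ is finite almost surely, and all fees are at least $\underline c\in(0,1/2)$. With $\bar b=\log[(1-\underline c)/\underline c]$,
\[
 |L_n-h_n|\le\max\{|L_1-h|,3\bar b\}\qquad\text{for all }n.
\]
On almost every path with $|L_n|\to\infty$, the probability of a purchase tends to zero. If $\bar x<\infty$, learning is not complete.
\end{proposition}

When sales are public, outsiders receive their information for free, and the record keeps only a bounded advantage. The tension is that of \citet{gs1980}. Hiding sales allows the record to become accurate and keep its customers.

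\section{Conclusion}\label{sec:conclusion}

A paywall selects customers who eventually copy the record. It also makes every individual take one decision before reading. If the dates of purchases are stored and kept from outsiders, these decisions generically identify the state in the finite problems we have studied. Some variation in price is needed for a guarantee, because demand can adjust until a given fee is uninformative. Three selective fees provide enough variation, whatever the number of states.

Two questions remain open. Two fees fail for some initial records, but we do not know whether they suffice for generic ones. We have also kept fees independent of the record's contents. A provider who consults the record before setting its price would reveal information through that price, and purchases would no longer be independent given the state.

\appendix
\section{Proofs and additional calculations}

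\subsection{Limiting demand}

We first record a consequence of the assumptions. For every $w$,
\begin{equation}\label{eq:level}
 v_w\text{ is not constant on }P,\qquad \rho(v_w=c)=0\ \text{ whenever }c<\max_Pv_w .
\end{equation}
Indeed, $\{v_w=c\}$ is contained in the union over $a$ of the sets $\{p\cdot(w-u_a-c\ind)=0\}$. If it has positive measure, (A2) gives $w=u_a+c\ind$ for some $a$. Then $v_w(p)=c+p\cdot u_a-U(p)\le c$, with equality exactly where $a$ is optimal. This proves the second statement, and (A3) gives the first.

\begin{proof}[Proof of Lemma~\ref{lem:recommendation}]
Consider the following rule at date $n+1$: copy individual $n$ if she bought, and otherwise use $d_n$. Conditional on her belief $p$, it earns $W_n(p)$ if $p\in S_n$ and $p\cdot w_n$ otherwise. Since $W_n(\mu)=\mu\cdot w_n=\int p\cdot w_n\,d\rho$,
\[
 W_{n+1}(\mu)-W_n(\mu)\ge\int_{S_n}\big[W_n(p)-p\cdot w_n\big]\,d\rho .
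\]
Summing gives \eqref{eq:improvement}. The integrands are nonnegative, so the integrals tend to zero.

Let $c_*=\liminf c_n$. Choose a subsequence along which $c_n\to c_*$ and $w_n\to w$. Every $p$ with $V_\infty(p)>c_*$ eventually belongs to $S_n$ along this subsequence. Also, $V_n\ge v_{w_n}$ gives $V_\infty\ge v_w$ everywhere. Fatou's lemma then gives $V_\infty=v_w$ almost everywhere on $\{V_\infty>c_*\}$. These two facts imply the claim for each $c\ge c_*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sales}]
Suppose that purchases separate $\theta$ from $\theta'$ with margin $\eta$. Let $N$ be the number of qualifying dates $i<n$. Add the purchase indicators at these dates, each multiplied by the sign of $\rho_\theta(S_i)-\rho_{\theta'}(S_i)$. This sum can be computed from $\HH_n$. Its terms are independent given the state, and its means in the two states differ by at least $\eta N$. By Hoeffding's inequality, the test that compares the sum with the midpoint of these means errs with probability at most $e^{-\eta^2N/2}$ in either state. Eventually $N$ exceeds a fixed positive fraction of $n$.

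If $\theta$ is separated from every other state, let $E_n$ be the event that it wins all its tests. Then $\Pp_\theta(E_n)\to1$, and $\Pp_{\theta'}(E_n)\to0$ for $\theta'\ne\theta$. Changing $d_n$ on $E_n$ to an action optimal in $\theta$ raises its expected payoff by $\mu_\theta(w^*_\theta-w_{n,\theta})-o(1)$. Optimality of $d_n$ gives $w_{n,\theta}\to w^*_\theta$. If all pairs are separated, guessing the state that wins all its tests has exponentially small error.
\end{proof}

\subsection{Generic separation}\label{app:generic}

Fix fees $k_1<k_2<k_3$ and a partition of $\Theta$ that has a block with at least two states. Call $w\in[0,1]^\Theta$ \emph{confounding} for $\gamma\in\Gamma$ if the following conditions hold.
\begin{enumerate}
\item[(a)] $\min_Pv_w<k_1$ and $k_3<\max_Pv_w$.
\item[(b)] $w_\theta=w^*_\theta$ whenever $\{\theta\}$ is a block.
\item[(c)] For each $j$, the integral $\int_{\{v_w>k_j\}}(1+\gamma)\,d\rho_\theta$ is constant in $\theta$ on each block.
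\end{enumerate}

\begin{lemma}\label{lem:generic}
The set of $\gamma$ that admit a confounding vector is a countable union of thin sets.
\end{lemma}

\begin{proof}
For a positive integer $\ell$, let $Y$ be the compact set of $w\in[0,1]^\Theta$ that satisfy (b) and
\[
 \min_Pv_w\le k_1-1/\ell,\qquad \max_Pv_w\ge k_3+1/\ell .
\]
It suffices to show that the set $Z$ of $\gamma$ with a confounding vector in $Y$ is thin.

Let $d\ge2$ be the number of states in nonsingleton blocks, so that $Y$ lies in an affine space of dimension $d$. Choose a representative $\theta_0$ in each such block. For every other member $\theta$, form the linear function $p_\theta/\mu_\theta-p_{\theta_0}/\mu_{\theta_0}$. This gives linearly independent functions $\xi_1,\dots,\xi_r$ with $r\ge d/2$. Hence
\begin{equation}\label{eq:count}
 3r\ge d+1 .
\end{equation}
Let $\phi_w(p)\in\R^{3r}$ have coordinates $\xi_i(p)\ind\{v_w(p)>k_j\}$. Condition (c) says that
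\[
 M(w,\gamma):=\int\phi_w\,(1+\gamma)\,d\rho=0 .
\]

\emph{Step 1: continuity.} For $w\in Y$, the sets $\{v_w=k_j\}$ are null by \eqref{eq:level}. Dominated convergence makes $w\mapsto\phi_w$ continuous from $Y$ into $L^1(\rho)$. Thus $M$ is continuous, and $Z$ is closed because $Y$ is compact.

\emph{Step 2: the equations can be perturbed independently.} Fix $w\in Y$. We claim that $\gamma\mapsto\int\phi_w\gamma\,d\rho$ maps $\Gamma$ onto $\R^{3r}$. Otherwise there is $y\ne0$ with $\int(y\cdot\phi_w)\gamma\,d\rho=0$ for all $\gamma\in\Gamma$. The space $\Gamma$ is the common kernel in $C(P)$ of the functionals $\gamma\mapsto\int p_\theta\gamma\,d\rho$. Any functional that vanishes on $\Gamma$ is a linear combination of these. So, for some $z\in\R^\Theta$,
\[
 \sum_{i,j}y_{ij}\,\xi_i(p)\ind\{v_w(p)>k_j\}=p\cdot z\qquad\rho\text{-almost everywhere}.
\]
By (A1) and (a), the four sets
\[
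 \{v_w<k_1\},\quad\{k_1<v_w<k_2\},\quad\{k_2<v_w<k_3\},\quad\{v_w>k_3\}
\]
are nonempty and open in $P$, so each has positive measure. On the first, $p\cdot z=0$, and (A2) gives $z=0$. On the second, $\sum_iy_{i1}\xi_i=0$, and (A2) with linear independence gives $y_{i1}=0$ for all $i$. The last two sets give $y_{i2}=0$ and $y_{i3}=0$ in turn. This contradicts $y\ne0$.

For each $w$, some finite-dimensional subspace of $\Gamma$ is therefore mapped onto $\R^{3r}$. By Step 1, the same subspace works near $w$. Summing the subspaces from a finite cover of $Y$ gives a finite-dimensional $T\subset\Gamma$ that works for every $w\in Y$. Give $T$ a Euclidean norm. By compactness, the $3r$ singular values of these maps on $T$ are bounded away from zero, uniformly in $w$.

\emph{Step 3: few demand patterns are needed.} Let $\Delta(w,w')$ be the $\rho$-measure of the beliefs at which $\ind\{v_w>k_j\}\ne\ind\{v_{w'}>k_j\}$ for some $j$. Fix $\varepsilon\in(0,1)$. Suppose that $N\ge2$ vectors in $Y$ are pairwise more than $\varepsilon$ apart in $\Delta$. Draw $\nu=\lceil2\varepsilon^{-1}\log N\rceil$ beliefs independently from $\rho$. A given pair of vectors has the same indicators at all sampled beliefs with probability at most $e^{-\varepsilon\nu}\le N^{-2}$. Hence some sample distinguishes all $N$ vectors.

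On a fixed sample, the indicators are determined by the signs of the $3|A|\nu$ affine functions $w\mapsto p\cdot(w-u_a)-k_j$. On a $d$-dimensional space, these functions have $O(\nu^d)$ sign patterns. Thus $N\le C(\varepsilon^{-1}\log N)^d$, which implies $N=O(\varepsilon^{-d-1/2})$. A maximal separated set therefore gives $O(\varepsilon^{-d-1/2})$ vectors such that each $w\in Y$ is within $\varepsilon$ of one of them.

\emph{Step 4: the measure bound.} Take a bounded ball in any translate of $T$. Suppose that $\gamma$ lies in this ball and $M(w,\gamma)=0$ for some $w\in Y$. Then $|M(w',\gamma)|\le C'\varepsilon$ for one of the vectors $w'$ from Step 3, with $C'$ independent of $\varepsilon$, $w$ and $\gamma$. For each $w'$, Step 2 shows that this inequality holds on a subset of the ball of volume $O(\varepsilon^{3r})$. By \eqref{eq:count}, the part of $Z$ in the ball has volume
\[
 O(\varepsilon^{3r-d-1/2})=O(\varepsilon^{1/2}).
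\]
Letting $\varepsilon\to0$ proves that $Z$ is thin.
\end{proof}

\subsection{Learning and optimal pricing}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Exclude the sets in Lemma~\ref{lem:generic} for all triples in $\CC$ and all partitions. Fix a remaining reweighting, and denote it again by $\rho$. Given an initial record and a schedule, let $w$ be the vector in Lemma~\ref{lem:recommendation}.

We claim that learning is exponential if three fees $k_1<k_2<k_3$ in $\CC$ recur and satisfy (a). Along the dates with fee $k_j$, the sets $S_n$ increase to $\{V_\infty>k_j\}$. Since $k_j\ge\liminf c_n$, Lemma~\ref{lem:recommendation} gives $\rho_\theta(S_n)\to\rho_\theta(v_w>k_j)$ along these dates. Partition the states according to their three limits. Purchases separate states in different blocks, so Lemma~\ref{lem:sales} gives (b). Condition (c) holds by construction. There is no confounding vector, so every block must be a singleton. Lemma~\ref{lem:sales} now proves the claim.

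(i) We have $\min_Pv_w\le\min_PV^*<k_1$. The set $\{V_1>k_3\}$ has positive measure and is contained in $\{v_w>k_3\}$ up to a null set. Thus (a) holds.

(ii) Here $\liminf c_n=0$. Lemma~\ref{lem:recommendation} with $c=0$ gives $\max_Pv_w>0$, since the initial record is valuable. By \eqref{eq:level}, the open interval between $\max\{0,\min_Pv_w\}$ and $\max_Pv_w$ is nonempty. It contains three fees in $\CC$, and they recur.

(iii) Let $c^-=\min_PV^*$, which is less than $\max_PV^*$ by \eqref{eq:level}. Follow a schedule from (ii) until a date $N$ with $\max_PV_N>c^-$. Such a date exists by \eqref{eq:gap}. For each $j\ge1$, choose three fees in $\CC$ that lie above $c^-$ and below both $c^-+1/j$ and $\max_PV_N$. They are selective when any $\HH_n$ with $n\ge N$ is treated as the initial record.

In stage $j$, rotate through the $j$th triple at least once, and continue until $e_n\le1/j$. By (i), each stage ends at a finite deterministic date. Then $c_n\to c^-$, and $V_n\to V^*$ uniformly. Every type with $V^*(p)>c^-$ eventually buys, and the remaining types are null by \eqref{eq:level}. The expected payoff before fees therefore tends to $\mu\cdot w^*$. Since states and actions are finite, the probability of a suboptimal action tends to zero.
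\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:provider}]
Apply Theorem~\ref{thm:main} with $\CC\supset F$. Next, take $c\in F$ with $0<\rho(V^*>c)<1$, take $\theta\ne\theta'$, and put $\xi=p_\theta/\mu_\theta-p_{\theta'}/\mu_{\theta'}$. By (A2), the function $\xi\ind\{V^*>c\}$ is not almost everywhere linear in $p$. As in Step 2 above, it defines a nonzero functional on $\Gamma$. The reweightings that give $\{V^*>c\}$ the same probability in $\theta$ and $\theta'$ thus lie in a closed hyperplane, which is thin. Exclude these finitely many hyperplanes as well.

Let $\bar R=\max_FR^*>0$, and let $R_n=c_n\rho(S_n)\le\bar R$. Suppose that $R_n\ge\bar R-2\varepsilon$. Since $S_n\subset\{V^*>c_n\}$, for small $\varepsilon$ the fee $c_n$ must maximize $R^*$. Moreover, the two sets differ by measure at most $2\varepsilon/\min F$. We can therefore fix $\varepsilon,\eta>0$ such that, under every schedule,
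\begin{equation}\label{eq:good}
 R_n\ge\bar R-2\varepsilon\quad\Longrightarrow\quad|\rho_\theta(S_n)-\rho_{\theta'}(S_n)|\ge\eta\ \text{ for all }\theta\ne\theta' .
\end{equation}

The provider can rotate three selective fees for a long time and then charge a maximizer of $R^*$ forever. By Theorem~\ref{thm:main} and monotonicity of $V_n$, some such schedule earns at least $\bar R-\varepsilon/2$ at all late dates. For $\delta$ near one, the optimal value therefore exceeds $\bar R-\varepsilon$. Every optimal schedule then has a date $N$ with $R_N>\bar R-\varepsilon$.

At any later date, switching permanently to $c_N$ earns at least $R_N$ per period and leaves earlier revenue unchanged. So the optimal schedule's discounted average revenue from every such date exceeds $\bar R-\varepsilon$. Choose an integer $\tau$ with $\delta^\tau\le1/2$. If $\tau$ consecutive revenues after $N$ were below $\bar R-2\varepsilon$, the average from the first of them would be below $\bar R-2\varepsilon(1-\delta^\tau)\le\bar R-\varepsilon$. Hence \eqref{eq:good} applies at least once in every $\tau$ dates after $N$. Lemma~\ref{lem:sales} completes the proof.
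\end{proof}

\subsection{Two fees}

Write $g=f_+-f_-$ and $G(y)=1/y-1/(1-y)$. For symmetric signals, $g$ is odd and positive on $(0,\bar x)$.

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Take $w$ from Lemma~\ref{lem:recommendation}. As in the proof of Theorem~\ref{thm:main}(i), both fees lie strictly between $\min_Pv_w$ and $\max_Pv_w$. At each fee, the limiting set of buyers is the interval \eqref{eq:cutoffs}, and its probability lies strictly between zero and one. Thus at least one endpoint lies in $(-\bar x,\bar x)$. It follows that $\int_s^tg$ has the sign of $s+t=\log J(c)-2h$.

Now $(\log J)'(c)=G(\alpha+c)-G(\beta+c)$, and $G$ is strictly decreasing. So $J$ is strictly monotone if $\alpha\ne\beta$, and identically one if $\alpha=\beta$. Since $h\ne0$, at most one of the two fees solves \eqref{eq:neutral}. Purchases at the other separate the states, and Lemma~\ref{lem:sales} applies.
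\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let the fees be $k_1<k_2$, and choose $0<\alpha_0<1/2-k_2$. Let $(s_j,t_j)$ be the interval \eqref{eq:cutoffs} at fee $k_j$. Viewing $\gamma$ as a function of $x$, put
\[
 M_j(\alpha,\beta,\gamma)=\int_{s_j}^{t_j}g(x)(1+\gamma(x))\,dx .
\]
At $\alpha=\beta=\alpha_0$, the intervals are $(-b_j,b_j)$ with $b_1>b_2>0$. Choose a continuous $\gamma_0>-1$ supported in a neighborhood of $b_2$ inside $(0,b_1)$. Require that $\gamma_0(b_2)\ne0$ and that $\gamma_0f_+$ and $\gamma_0f_-$ integrate to zero on each side of $b_2$. This is possible because evaluation at a point is not a linear combination of these four integrals. Then $\gamma_0\in\Gamma$, and $M_1=M_2=0$ at $(\alpha_0,\alpha_0,\gamma_0)$.

At this point, the differential in $(\alpha,\beta)$ is
\[
 dM_j=g(b_j)\big[(1+\gamma_0(b_j))\,dt_j+ds_j\big].
\]
In direction $(1,1)$ we have $ds_j=-dt_j\ne0$, so $dM_1=0$ and $dM_2\ne0$. In direction $(1,-1)$ we have $dM_1=2g(b_1)G(\alpha_0+k_1)\ne0$. The Jacobian is therefore nonsingular, and it is jointly continuous in $(\alpha,\beta,\gamma)$. By the implicit function theorem, every $\gamma$ near $\gamma_0$ admits $(\alpha,\beta)$ near $(\alpha_0,\alpha_0)$ with $M_1=M_2=0$.

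For the founder with these errors, $V_1=\max\{v_w,0\}$. Both fees are selective, since $\min_PV^*=0$ and $\max_PV_1=(1-\alpha-\beta)/2>k_2$. Every buyer follows the founder. At either fee, the purchase indicator is independent of the state and the initial record. The next record is therefore equivalent to the initial one, and induction gives the result.
\end{proof}

\subsection{The constant fee}

With two states, $V_n$ is nonnegative, vanishes at $p=0$ and $p=1$, and is convex on each side of $1/2$. A nonempty set of buyers is thus an open interval containing $p=1/2$. For signal intervals, define
\[
 \lambda(s,t)=\log\frac{\int_s^tf_+}{\int_s^tf_-}.
\]
Then $e^{\lambda(s,t)}$ is the mean of $e^X$ given $s<X<t$ in state $-1$. So $\lambda(s,t)\in[s,t]$, and $\lambda$ is nondecreasing in both endpoints. Within the support,
\begin{equation}\label{eq:derivatives}
 \partial_s\lambda=\frac{f_-(s)\int_s^t(e^x-e^s)f_-(x)\,dx}{\int_s^tf_+\int_s^tf_-},\qquad
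 \partial_t\lambda=\frac{f_-(t)\int_s^t(e^t-e^x)f_-(x)\,dx}{\int_s^tf_+\int_s^tf_-}.
\end{equation}
Both derivatives are positive and extend continuously to the value $1/2$ at $s=t$. If $f_-$ is log-concave, then
\begin{equation}\label{eq:logconcave}
 \partial_s\lambda+\partial_t\lambda\le1 .
\end{equation}
To see this, note that $\lambda(s+z,t+z)-z$ is the logarithm of the mean of $e^x$ under the density proportional to $f_-(x+z)$ on $(s,t)$. By log-concavity, this density falls in the likelihood-ratio order as $z$ rises. The same property underlies posterior monotonicity in \citet{sst2021}.

\begin{lemma}\label{lem:marginal}
Suppose that the buyers at date $n$ are the types $x\in(s,t)$, and that $\partial_s\lambda,\partial_t\lambda\le1$ on all subintervals of $[s,t]$. Then every nonbuyer $p$ satisfies
\[
 V_{n+1}(p)\le V_n(p)+p\,|m_n| .
\]
\end{lemma}

\begin{proof}
Construct an auxiliary record $\HH'$ from $\HH_n$. In either state, with probability $\rho_-(S_n)$, append the action of an individual drawn from $\rho_\theta(\,\cdot\mid S_n)$. The presence of this entry is uninformative.

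Put $y=-L_n$. If $y\notin(s,t)$, all buyers take the same action and the log odds do not change. If $y\in(s,t)$, an entry moves them to
\[
 -y+\lambda(y,t)-\lambda(s,t)\qquad\text{or}\qquad -y+\lambda(s,y)-\lambda(s,t).
\]
By the bounds on the derivatives, both values lie in $[-t,-s]$. Throughout this range, action $-1$ is optimal for every type $x\le s$, and action $+1$ for every type $x\ge t$. Nonbuyers therefore value $\HH'$ and $\HH_n$ equally.

The records $\HH'$ and $\HH_{n+1}$ have the same distribution in state $-1$. In state $+1$, their total variation distance is $|m_n|$. For type $p$, the payoff of any decision rule differs between them by at most $p|m_n|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
Write $c$ for the fee. Let $(s_n,t_n)$ be the interval of buyers, and let $(s^*,t^*)$ be the interval under perfect information. The intervals $(s_n,t_n)$ increase and lie within $(s^*,t^*)$. Put $m^*=\int_{s^*}^{t^*}g$ and $\Lambda=\sup_xf_+(x)(1-e^x)$. We use three conditions:
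\begin{equation}\label{eq:conditions}
 \partial_s\lambda,\partial_t\lambda\le1\ \text{ on subintervals of }[s^*,t^*],\qquad\Lambda e^h<c,\qquad m_1>0>m^* .
\end{equation}

Suppose that $m_n>0$. Let $q_n=\sigma(h+s_n)$, so that $V_n(q_n)=c$. Convexity gives $V_n(p)\le cp/q_n$ for $p\le q_n$. By Lemma~\ref{lem:marginal},
\[
 c=V_{n+1}(q_{n+1})\le q_{n+1}\Big(\frac c{q_n}+m_n\Big).
\]
Since $1/q_n=1+e^{-h-s_n}$, this rearranges to
\[
 \int_{s_{n+1}}^{s_n}e^{-x}\,dx\le\frac{e^hm_n}{c}.
\]
We have $-g(x)\le\Lambda e^{-x}$, so the new customers at the lower end reduce $m_n$ by at most $\Lambda e^hm_n/c$. Also, $m_n>0$ requires $t_n>0$, so the new customers at the upper end cannot reduce it. Hence
\[
 m_{n+1}\ge\Big(1-\frac{\Lambda e^h}{c}\Big)m_n>0 .
\]
By induction, $m_n$ is always positive. Complete learning would give $m_n\to m^*<0$ by \eqref{eq:gap}, so it fails. The sequence $m_n$ converges because the intervals are nested, and Lemma~\ref{lem:sales} forces its limit to be zero.

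We now verify \eqref{eq:conditions}. Here $e^h=11/9$, $c=0.1$ and $[s^*,t^*]\subset(-3,3)$. The fee is selective, since $\min_PV^*=0$ and $\max_PV_1=0.325$. The first condition follows from \eqref{eq:logconcave}. The variable $X$ is normal with mean $2\theta$ and variance $4$, so $f_+(x)\le(8\pi e)^{-1/2}e^{x/2}$. Therefore
\[
 \Lambda\le(8\pi e)^{-1/2}\,\frac{2}{3\sqrt3}<0.05,
\]
which gives the second condition. For the founder, $J(c)=32/17>121/81=e^{2h}$, so $m_1>0$. For perfect information, $J(c)=1<e^{2h}$, so $m^*<0$.

Selectivity and the last two conditions in \eqref{eq:conditions} are strict inequalities that survive small perturbations. For the first condition, both Gaussian derivatives are bounded away from zero on $-3\le s\le t\le3$. By \eqref{eq:logconcave}, both are then bounded away from one. A reweighting with $\|\gamma\|\le\varepsilon$ multiplies each expression in \eqref{eq:derivatives} by at most $[(1+\varepsilon)/(1-\varepsilon)]^2$. So this condition also survives. The induction did not use symmetry, and it applies to the perturbed environment.

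Finally, at the stated values $m_n>0$ implies $s_n>-t_n\ge-t^*$. The type $x=-t^*$, whose belief is $p=121/850$, thus never buys. For this type, $V^*(p)-V_n(p)\ge p-0.1=36/850$. Inequality \eqref{eq:gap} gives $e_n\ge0.45\cdot36/729=1/45$.
\end{proof}

\subsection{Full symmetry and public sales}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
Let $D(b)=\Pp(|X|\le b)$, which is the same in both states. Put
\[
 \psi(l)=l-\log D(l),\qquad K'=\max\{K,1+\lambda(0,\infty)\}.
\]
The function $\psi$ is continuous on $[1,\infty)$ and tends to infinity. Let $B$ be the first point of $[K',\infty)$ at which $\psi$ is at least $\max_{[1,K']}\psi$. Then $\psi(l)\le\psi(B)$ for all $l\in[1,B]$.

Suppose inductively that the record is symmetric and $|L_n|\le B$. It cannot improve the decision of a type with $|x|\ge B$. At a positive fee, the buyers therefore form a possibly empty interval $(-b,b)$, with $b\le\min\{B,\bar x\}$. Nonentry leaves the log odds unchanged, and so does entry when $|L_n|\ge b$. The next record is again symmetric.

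If $L_n=l\in(-b,b)$, a positive action leads to $l'=l+\lambda(-l,b)\ge0$. If $l\le0$, then $l'\le b\le B$. If $0<l\le1$, then $l'\le1+\lambda(0,\infty)\le B$. If $l>1$, the interval $(-l,b)$ contains $(-l,l)$ and lies within $(-B,B)$, so
\[
 l'\le l+\log\frac{D(B)}{D(l)}=\psi(l)+\log D(B)\le B .
\]
The negative action is symmetric. This completes the induction and gives $e_n\ge\sigma(-B)$.

If $f_-$ is log-concave, then $\lambda(-b,b)=0$ and \eqref{eq:logconcave} give $\lambda(-l,b)\le b-l$. Hence $l'\le b$, and the induction works with $B=K$. If size is known and fees depend on it, index the record by its number of entries. The buyers at each size again form a symmetric interval, and the update is the same. The induction applies without change.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:public}]
Before purchase, type $x$ has log odds $x+h_n$. Her value of access is at most $\sigma(-|x+h_n|)$, so every buyer has $|x+h_n|<\bar b$. The set $S$ of buyers depends only on the public history. Nonentry therefore adds the same amount to $L_n$ and $h_n$.

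Entry adds the log-likelihood ratio of $S$ to $h_n$. It adds to $L_n$ that of the subset $S'\subset S$ of types who take the observed action. Both ratios lie in $[-h_n-\bar b,-h_n+\bar b]$, so $L_n-h_n$ changes by at most $2\bar b$. If $|L_n-h_n|\ge\bar b$, the sign of $x+L_n$ is the same for all buyers. Then $S'=S$, and the difference does not change. Induction gives the bound. This is the argument of \citet[Theorem~2]{kl2026}, applied to the difference between the two beliefs.

If $|L_n|\to\infty$, it follows that $|h_n|\to\infty$, and the probability that $|X+h_n|<\bar b$ tends to zero. If $\bar x<\infty$, then $h_n$ moves by at most $\bar x$ per period and stops once $|h_n|\ge\bar b+\bar x$. Thus $h_n$ is bounded, and $L_n$ is bounded along almost every path.
\end{proof}

\end{document}
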